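\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Threshold of Direct Localization\\ in Unknown Multipath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct localization identifies the line-of-sight (LOS) paths at several base stations by the fact that they meet at one point. With enough multipath or noise, false bearings also meet. We determine exactly where the principle stops working for large uniform linear arrays. A base station with $S$ antennas, LOS array signal-to-noise ratio $\rho$ and $P$ non-LOS paths at independent random angles distinguishes $N=S\sqrt{1+\rho}$ bearings and contributes $\min\{\rho,\log(N/(P+1))\}$ nats. The threshold is reached when these contributions add up to the logarithm of the product of the two largest $N$. Above it, a polynomial-time method locates the source from one snapshot, with arbitrary non-LOS gains, no angular separation and no knowledge of which LOS paths are blocked. Below it, when no base station can find its own bearing, no method can tell which part of the area contains the source. The result allows up to a constant fraction of $S$ paths. Under mild further conditions, the LOS bearings are then estimated at the multipath-free Cram\'er--Rao bound. Finally, $S/2$ paths per base station is the limit that can be approached by adding base stations.
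\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} large antenna array can resolve many arrivals, but it cannot tell which of them is the line-of-sight (LOS) path. In \emph{two-step localization}, each base station nevertheless commits to an angle of arrival (AOA), and the AOAs are triangulated. In \emph{direct localization} \cite{wax,weiss}, the decision is postponed until the data of all base stations have been combined.

Garcia, Wymeersch, Larsson, Haimovich and Coulon \cite{garcia} brought the direct approach to massive MIMO in multipath. Their method, DiSouL, needs no channel statistics. It relies on the fact that LOS bearings share a common point while non-LOS (NLOS) bearings generally do not, and it is very accurate in simulations. Its recovery theorem assumes that no false location is consistent with the bearings, and that a convex program returns every true AOA exactly. The earlier delay-based guarantee \cite{garciatoa} is noiseless and has similar hypotheses. In noise, however, bearings have a width and intersect by chance, forming \emph{ghosts}. Nearby paths cannot be resolved, and a LOS path may be too weak to be detected at any one array. This leaves a basic question: for which signal-to-noise ratios (SNRs), numbers of paths and numbers of base stations can the source be found at all?

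Existing theory treats other aspects of the problem. Cram\'er--Rao bounds (CRBs) \cite{shen,han} are local. They indicate that multipath becomes harmless for massive arrays \cite{guerra}, but do not account for distant ghosts. Ziv--Zakai bounds \cite{gusi,decarli} capture ambiguities due to noise in specified channels. Combinatorial ghost counts \cite{ghost} take the bearings as exactly known. Super-resolution guarantees \cite{candes,liao} need gaps of order $1/S$ between paths for $S$ antennas, and random angles violate this beyond about $\sqrt S$ paths. Denoising and detection are possible without gaps \cite{juditsky,ostrovskii}, but those results do not identify a LOS path.

In this paper, we answer the question for uniform linear arrays as $S\to\infty$. Let base station $l$ have LOS array SNR $\rho_l$ and $P_l$ NLOS paths, let $N_l=S\sqrt{1+\rho_l}$, and let $N_{(1)},N_{(2)}$ be the two largest $N_l$. To first order in $\log S$, the condition for localization is
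\begin{equation}\label{eq:main}
\sum_{l=1}^L\min\Big\{\rho_l,\ \log\frac{N_l}{P_l+1}\Big\}>\log\big(N_{(1)}N_{(2)}\big)
\end{equation}
(Theorem~\ref{thm:main}). For example, at a fixed SNR per antenna, three base stations tolerate about $S^{1/2}$ paths each, four tolerate $S^{3/4}$, and seven tolerate a constant fraction of $S$. We also show that $S/2$ paths is the limit for many base stations (Theorem~\ref{thm:half}), and that above the threshold multipath need not cost any asymptotic precision (Theorem~\ref{thm:crb}). To our knowledge, matching conditions of this kind were not known for any localization method in unknown angular multipath.

The proposed estimator is built from known parts: the Capon spectrum \cite{capon}, spatial smoothing \cite{shan} and diagonal loading \cite{carlson}. Capon spectra have been used for direct localization in \cite{tzafri,mailaender}, and limiting the evidence from each observation goes back to Huber \cite{huber}. In the proofs, the comparison of an adaptive filter with an oracle filter follows the approach surveyed in \cite{ostrovskii}, and the converse uses the truncated second-moment method \cite{ingster}. Our contribution is the threshold, the fusion rule that attains it, and the tail bounds that hold for all NLOS gains at once.

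Notation: logarithms are natural, $\lambda=\log S$ and $r=\lambda^3/S$. Frequencies are taken modulo $2\pi$, and $|x|$ is then the distance to zero. A filter $\mathbf h$ is identified with the polynomial $h(x)=\sum_{k\ge0}h_ke^{ikx}$. We write $\|\mathbf h\|$ for its $\ell_2$-norm and $\|h\|_\infty=\max_x|h(x)|$. The moving average $D_b(x)=b^{-1}\sum_{k=0}^{b-1}e^{ikx}$ has squared $\ell_2$-norm $1/b$ and satisfies $|D_b(x)|\le\min\{1,\pi/(b|x|)\}$.

\section{System Model}

There are $L\ge2$ base stations at distinct fixed points of the plane. Each has a uniform linear array of $S$ antennas with half-wavelength spacing. The source is at $\p$, in a compact area $\mathcal R$ that lies strictly in front of every array. Its spatial frequency at base station $l$ is $\omega_l(\p)=\pi\sin\theta_l(\p)$, where $\theta_l$ is the AOA measured from broadside. We use the far-field, single-snapshot model of \cite{garcia},
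\begin{equation}\label{eq:model}
\mathbf z_l=\alpha_l\,\mathbf a(\omega_l(\p))+\sum_{j=1}^{P_l}\alpha_l^j\,\mathbf a(\omega_l^j)+\mathbf n_l,
\end{equation}
with $\mathbf a(\omega)=[1,e^{i\omega},\ldots,e^{i(S-1)\omega}]^{\mathrm T}$. The noise variance is known and normalized so that $\mathbf n_l\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The LOS gains $\alpha_l$ are unknown constants, and $\rho_l=S|\alpha_l|^2$. A blocked LOS path has $\rho_l=0$. We make three assumptions throughout.
\begin{description}
\item[A1)] The source is not on a \emph{baseline}, i.e., a line through two base stations.
\item[A2)] The NLOS frequencies $\omega_l^j$ and the noise vectors are mutually independent. Each $\omega_l^j$ has a density bounded by $\kappa/(2\pi)$. The densities are unknown and may differ.
\item[A3)] $\rho_l\le S^A$ and $P_l<S$, where $A>0$ and the $P_l$ are known.
\end{description}
Nothing is assumed about the NLOS gains $\alpha_l^j$. They may be arbitrarily large and may depend on the source, on all frequencies and on the noise. They may also vanish, so $P_l$ is only an upper bound on the number of paths. Assumption A2) expresses the premise that NLOS paths are local to the base stations \cite{garciatoa}. Some such premise is needed, since a reflector seen by all base stations looks exactly like a source.

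All limits are for $S\to\infty$, with $\rho_l$, $P_l$ and the densities allowed to vary with $S$. The geometry, $\p$, $L$, $A$, $\kappa$ and the parameter $\beta$ introduced below stay fixed. Constants $C$ and terms $o(1)$ may depend on these fixed quantities.

The converse will be proved for a simple channel in this class.

\begin{definition}[reference channel]\label{def:ref}
In the reference channel, the NLOS frequencies are uniform on the circle. All $P_l+1$ gains at base station $l$ have modulus $\sqrt{\rho_l/S}$, and their phases are uniform and independent of each other and of everything else.
\end{definition}

\section{Proposed Method}

\subsection{Principle}

The following rough count motivates the method. An arrival with array SNR $t$ has its bearing determined to about one part in
\begin{equation}
N(t)=S\sqrt{1+t}.
\end{equation}
At a given wrong bearing, noise imitates such an arrival with probability about $e^{-t}$, and multipath does so with probability about $P_l/N(t)$. The evidence supplied by base station $l$ is therefore
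\begin{equation}
I_l(t)=\min\Big\{t,\ \log\frac{N(t)}{P_l+1}\Big\}\ge0.
\end{equation}
For $\mathbf t=(t_1,\ldots,t_L)$, the two sharpest bearings cut the area into about $e^{H(\mathbf t)}$ cells, where
\begin{equation}
H(\mathbf t)=\max_{l\ne l'}\log\big(N(t_l)N(t_{l'})\big).
\end{equation}
We thus expect about $e^{-T(\mathbf t)}$ ghosts with strengths $\mathbf t$, where
\begin{equation}\label{eq:T}
T(\mathbf t)=\sum_{l=1}^LI_l(t_l)-H(\mathbf t).
\end{equation}
Condition \eqref{eq:main} reads $T(\boldsymbol\rho)>0$. Both $I_l(t)$ and $I_l(t)-\log N(t)$ are nondecreasing. Writing $T$ as a minimum over pairs $l\neq l'$ then shows that $T$ is nondecreasing in every coordinate.

The count ignores that strong paths can combine to imitate an arrival at a bearing where there is none, or to cancel the LOS path. The strengths must be measured in a way that controls both effects.

\subsection{Angular Spectra}

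Base station $l$ uses the subarray length
\begin{equation}\label{eq:m}
m=\begin{cases}\lfloor S/\sqrt\lambda\rfloor\ \ (\text{\emph{short}}),&P_l\le S/\lambda^5,\\ \lfloor S/2\rfloor\ \ (\text{\emph{long}}),&\text{otherwise}.\end{cases}
\end{equation}
Let $m'=S-m+1$, and let $\mathbf Z_l$ be the $m'\times m$ Hankel matrix whose $(k,k')$ entry is $z_{l,k+k'}$, with indices starting at zero. Define
\begin{equation}\label{eq:capon}
\Phi_l(\omega)=\min\Big\{S^A,\min_{\substack{\mathbf h\in\mathbb C^m\\h(\omega)=1}}\|\mathbf Z_l\mathbf h\|^2+S\|\mathbf h\|^2\Big\}.
\end{equation}
The inner minimum equals $1/\big(\mathbf a_m^{\mathrm T}(\mathbf Z_l^{\mathrm H}\mathbf Z_l+S\mathbf I)^{-1}\mathbf a_m^*\big)$, where $\mathbf a_m$ contains the first $m$ entries of $\mathbf a(\omega)$.

\subsection{Localization}

Let $\mathcal L\subset\mathcal R$ be a grid of $O(S^{2A+4})$ points that comes within $S^{-A-2}$ of every point of $\mathcal R$. The estimate is
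\begin{equation}\label{eq:est}
\hat\p=\operatorname*{arg\,max}_{\p'\in\mathcal L}\ T\big(\Phi_1(\omega_1(\p')),\ldots,\Phi_L(\omega_L(\p'))\big).
\end{equation}
It takes one matrix inversion per base station and one grid search, so its cost is polynomial in $S$. It does not use the SNRs or the densities, and it does not estimate individual NLOS paths.

\section{The Localization Threshold}

For Lemmas~\ref{lem:short}--\ref{lem:ghost}, fix $\beta\in(0,1/2)$ and suppose that $\kappa P_l\le\beta S$ for all $l$. A short subarray is allowed only if $P_l\le S/\lambda^5$, while a long one is allowed at any base station. Set $\varepsilon=(1-2\beta)/4$ and $Q=\lfloor(1-\varepsilon)m\rfloor$.

\subsection{Nulling the Multipath}

The analysis rests on a quantity that depends only on the NLOS frequencies.

\begin{definition}[nulling gain]
The nulling gain $U_l(\omega)$ is the maximum of $|q(\omega)|$ over polynomials $q$ of degree at most $Q$ with $\|q\|_\infty\le1$ and $q(\omega_l^j)=0$ for $j=1,\ldots,P_l$.
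\end{definition}

Maximizers exist by compactness, and we always select them measurably.

\begin{lemma}\label{lem:short}
For a short subarray, all $\omega$ and $S^{-A}\le u\le1$,
\begin{equation}
\Prob(U_l(\omega)<u)\le C(P_l+1)r\lambda\,u.
\end{equation}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:short}.\end{proof}

\begin{lemma}\label{lem:long}
There is $\gamma=\gamma(\beta)\in(0,1)$, with $\gamma(\beta)\to1$ as $\beta\to0$, such that for a long subarray, all $\omega$ and $S^{-A}\le u\le1$,
\begin{equation}
\Prob(U_l(\omega)<u)\le Cu^\gamma.
\end{equation}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:long}.\end{proof}

\subsection{The Source and Its Ghosts}

The next two lemmas hold for arbitrary NLOS gains. The first says that multipath cannot hide the source, and the second bounds its ability to create another one.

\begin{lemma}\label{lem:los}
With probability tending to one, every $\omega$ within $S^{-A-3/2}$ of $\omega_l(\p)$ satisfies $\Phi_l(\omega)\ge(1-o(1))\rho_l$ if the subarray is short, and $\Phi_l(\omega)\ge\rho_l/\lambda^4$ if it is long.
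\end{lemma}
\begin{proof}Given in Appendix~\ref{app:los}.\end{proof}

\begin{lemma}\label{lem:ghost}
Let $\psi_l(t)=e^{-I_l(t)}$ for a short subarray and $\psi_l(t)=(1+t)^{-\gamma/2}$ for a long one. There is a constant $C_0$ for which the following holds uniformly in $\mathbf t\in[0,S^A]^L$. The probability that some $\p'\in\mathcal R$ with $\|\p'-\p\|\ge C_0r$ has $\Phi_l(\omega_l(\p'))\ge t_l$ for all $l$ is at most
\begin{equation}
S^{o(1)}\,e^{H(\mathbf t)}\prod_{l=1}^L\psi_l(t_l).
\end{equation}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:ghost}.\end{proof}

For the converse, we consider base stations that cannot find their LOS bearings alone, in the sense that for a fixed $\eta>0$,
\begin{equation}\label{eq:blind}
I_l(\rho_l)\le\log N(\rho_l)-\eta\log S\quad\text{for all }l.
\end{equation}
This holds if each base station has $P_l\ge S^\eta$ or $\rho_l\le(1-\eta)\log S$. We call a closed disc in $\mathcal R$ \emph{admissible} if it has positive radius and meets no baseline.

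\begin{lemma}\label{lem:converse}
Consider the reference channel and assume \eqref{eq:blind}. Draw the source uniformly from one or the other of two fixed admissible discs. For each $l$, the total variation distance between the two resulting laws of $\mathbf z_l$ tends to zero. If $T(\boldsymbol\rho)\le-\eta\log S$, the same is true of the two laws of $(\mathbf z_1,\ldots,\mathbf z_L)$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:converse}.\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Assume A1)--A3) and fix $\eta>0$.

(a) There is $c=c(\eta,L,A,\kappa)>0$ such that, if $P_l\le cS$ for all $l$ and $T(\boldsymbol\rho)\ge\eta\log S$, then for arbitrary NLOS gains the estimate \eqref{eq:est} satisfies
\begin{equation}
\Prob\Big(\|\hat\p-\p\|\le C_0\frac{\log^3S}{S}\Big)\to1.
\end{equation}

(b) Suppose that $T(\boldsymbol\rho)\le-\eta\log S$ and that \eqref{eq:blind} holds. Choose one of $M$ fixed disjoint admissible discs uniformly at random, and place the source uniformly in it. In the reference channel, no method identifies the disc with probability above $1/M+o(1)$, even if it knows the channel statistics.
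\end{theorem}

\begin{proof}
Part (b) is immediate from Lemma~\ref{lem:converse}. For (a), choose $\beta$ so small that $LA(1-\gamma(\beta))/2\le\eta/4$, and let $c=\beta/\kappa$. On $[0,S^A]$ we have $I_l=O(\lambda)$ and
\begin{equation}\label{eq:scale}
I_l(vt)\ge vI_l(t)+\tfrac12\log v,\qquad0<v\le1.
\end{equation}
Where \eqref{eq:m} selects a long subarray, $P_l>S/\lambda^5$ gives
\begin{equation}\label{eq:Ilong}
0\le I_l(t)-\tfrac12\log(1+t)\le5\log\lambda.
\end{equation}

Apply Lemma~\ref{lem:los} at the grid point nearest to $\p$. By \eqref{eq:scale} and \eqref{eq:Ilong}, replacing $\rho_l$ by the lower bound of that lemma reduces $I_l$ by $o(\lambda)$, and it does not increase $H$. Since $T$ is monotone, this grid point has score at least $(\eta-o(1))\lambda$ with probability tending to one.

Now suppose that a point $\p'$ with $\|\p'-\p\|\ge C_0r$ has score at least $\eta\lambda/2$. Round its $L$ spectral values down to the set $\{0\}\cup\{(1+1/\lambda)^k:k\ge0\}$. There are $O(\lambda^{2L})$ possible results $\mathbf t$, and \eqref{eq:scale} gives $T(\mathbf t)\ge\eta\lambda/2-O(1)$. By \eqref{eq:Ilong}, every base station has $\psi_l(t)\le S^{A(1-\gamma)/2+o(1)}e^{-I_l(t)}$. Lemma~\ref{lem:ghost} therefore bounds the probability for each such $\mathbf t$ by
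\[
S^{\eta/4+o(1)}e^{-T(\mathbf t)}\le S^{-\eta/4+o(1)}.
\]
A union bound over $\mathbf t$ shows that, with probability tending to one, no such $\p'$ exists.
\end{proof}

\subsection{The Case of Very Dense Multipath}

With more base stations, the fraction $c$ can be raised up to a definite limit. For uniform frequencies ($\kappa=1$), the two parts of the next theorem place this limit at $1/2$.

\begin{theorem}\label{thm:half}
(a) Assume A1)--A3). Fix $\beta\in(0,1/2)$ and $s\in(0,A]$, and suppose that $\kappa P_l\le\beta S$ and $\rho_l\ge S^s$ for all $l$. Use long subarrays everywhere. If
\begin{equation}\label{eq:Lhalf}
L>\frac{4+2s}{s\,\gamma(\beta)},
\end{equation}
then for arbitrary NLOS gains, the maximizer over $\mathcal L$ of $\min_l\Phi_l(\omega_l(\p'))$ is within $C_0r$ of $\p$ with probability tending to one.

(b) Suppose that $P_l\ge S/2$ for all $l$. For any $L$, any LOS gains and any two locations, there are two channels satisfying A2) with $\kappa=1$, one for each location, that give the observations the same law.
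\end{theorem}

\begin{proof}
(a) Put $t=S^s/\lambda^4$. By Lemma~\ref{lem:los}, the maximum is at least $t$ with probability tending to one. By Lemma~\ref{lem:ghost}, a point at distance $C_0r$ or more from $\p$ reaches $t$ with probability at most $S^{2+s-L\gamma s/2+o(1)}$. This tends to zero by \eqref{eq:Lhalf}.

(b) This is the usual linear dependence argument. At base station $l$, draw two independent sets of $P_l$ independent uniform frequencies. Almost surely all are distinct, so their $2P_l\ge S$ response vectors span $\mathbb C^S$. For locations $\p$ and $\p'$, we can therefore solve
\[
\alpha_l\mathbf a(\omega_l(\p))+\mathbf v=\alpha_l\mathbf a(\omega_l(\p'))+\mathbf v'
\]
with $\mathbf v$ in the span of the first set and $\mathbf v'$ in that of the second. Use $\mathbf v$ as the multipath for $\p$ and $\mathbf v'$ as the multipath for $\p'$.
\end{proof}

\section{Improving the Precision}

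Once $\hat\p$ has identified the LOS paths, a local search removes the remaining loss. Let $b=\lceil S/\lambda^2\rceil$ and $K=\lceil\lambda\rceil$. Let $w_0,\ldots,w_{S-1}$ be the coefficients of $w=D_{S-K(b-1)}D_b^K$, which is a nearly rectangular taper with very low sidelobes. Define
\begin{equation}\label{eq:refine}
\tilde\omega_l=\operatorname*{arg\,max}_{|\omega-\omega_l(\hat\p)|\le\lambda r}\Big|\sum_{k=0}^{S-1}w_kz_{l,k}e^{-ik\omega}\Big|.
\end{equation}

\begin{theorem}\label{thm:crb}
Assume the hypotheses of Theorem~\ref{thm:main}(a). Consider any fixed set of base stations with $P_l\le S/\lambda^5$, $\rho_l\ge\sqrt\lambda$ and $\max_j|\alpha_l^j|\le S^A$. For $l$ in this set, the variables
\begin{equation}
\sqrt{\rho_lS^2/6}\,\big(\tilde\omega_l-\omega_l(\p)\big)
\end{equation}
converge jointly in law to independent standard Gaussians.
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:crb}.\end{proof}

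The CRB for a single path with unknown complex gain is $6/(\rho_l(S^2-1))$ \cite{rife}. The refined bearings thus attain the bound of a channel without multipath. This includes base stations that, by Lemma~\ref{lem:converse}, could not estimate their bearings even coarsely on their own.

\section{Examples}

Let all base stations have the same SNR $\rho$ and $P=\lfloor S^a\rfloor$ paths, with $0<a<1$. Then \eqref{eq:blind} holds for small $\eta$, and Theorem~\ref{thm:main} decides every case off the boundary.

\subsection{Weak Signals}

For $\rho=\varrho\log S$, the threshold is
\begin{equation}
L\min\{\varrho,\,1-a\}=2.
\end{equation}
Even without multipath, a single array has no consistent bearing estimate if $\varrho<1$, by the first claim of Lemma~\ref{lem:converse}. Direct localization needs only $\varrho>2/L$, which is lower by $10\log_{10}(L/2)$~dB. It keeps this entire gain in the presence of $S^a$ arbitrarily strong paths for every $a<1-2/L$.

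\subsection{Fixed SNR per Antenna}

For $\rho=S^s$, the threshold is $a=(1+s/2)(1-2/L)$. If $L>2+4/s$, then Theorem~\ref{thm:main}(a) allows $P$ proportional to $S$. A fixed SNR per antenna corresponds to $s=1$ and is shown in Table~\ref{tab:paths}. From four base stations on, localization succeeds well beyond the $\sqrt S$ paths at which random angles cease to be separated.

\begin{table}[t]
\centering
\caption{NLOS paths tolerated per base station at fixed SNR per antenna. The entries for $L\le6$ are exact in the exponent.}
\label{tab:paths}
\begin{tabular}{lcccccc}
\toprule
$L$&3&4&5&6&$\ge7$&$\to\infty$\\
\midrule
Paths&$S^{1/2}$&$S^{3/4}$&$S^{9/10}$&$S^{1-o(1)}$&$\Theta(S)$&$\to S/2$ ($\kappa=1$)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Whether a source can be located in unknown multipath is decided by the balance \eqref{eq:main} between the evidence from the base stations and the number of location cells. Recovering all AOAs is unnecessary. The same threshold governs equal-power random multipath and adversarial gains, and it is attained by fusing one angular spectrum per base station.

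The results are asymptotic, and they concern the estimators given here rather than DiSouL itself. They are proved for uniform linear arrays and independent NLOS angles. Other array geometries and reflectors shared between base stations are not covered. Between $cS$ and $S/2$ paths, we have shown that finitely many base stations suffice, but have not found the smallest number.

\appendices

\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

We omit the index $l$ whenever one base station is considered. Set $\mu(d)=1$ for $d\ge r$ and $\mu(d)=d/(2r)$ for $d<r$.

\emph{Elementary null.} Let $|x_0-\omega|=d$. We claim that there is a polynomial $\phi$ with
\begin{equation}\label{eq:elem}
\begin{gathered}
\deg\phi\le2\pi/\max(d,r),\qquad\|\phi\|_\infty\le1,\\
\phi(x_0)=0,\qquad|\phi(\omega)|\ge\mu(d).
\end{gathered}
\end{equation}
If $d\ge r$, let $k=\lfloor\pi/d\rfloor$. The points $1$, $e^{ik(x_0-\omega)}$ and $e^{i(k+1)(x_0-\omega)}$ divide the unit circle into arcs of length at most $\pi$. Hence some convex combination of them is zero. The same combination of $1$, $e^{ik(x-\omega)}$ and $e^{i(k+1)(x-\omega)}$ is the required $\phi$. If $d<r$, take $\phi(x)=(1-e^{ik(x-x_0)})/2$ with $k=\lfloor\pi/r\rfloor$. Then $|\phi(\omega)|=\sin(kd/2)\ge kd/\pi\ge d/(2r)$.

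\emph{Degree of the product.} Multiply these polynomials over the NLOS frequencies, whose distances from $\omega$ are $d_1,\ldots,d_P$. The degree is at most $\sum_j2\pi/\max(d_j,r)$. The terms are independent and at most $2\pi/r$. By A2), their total mean is $\bar Q\le2\kappa P(1+\log(\pi/r))=o(Q)$. By the Chernoff bound, the degree exceeds $Q$ with probability at most $(e\bar Q/Q)^{Qr/2\pi}\le e^{-\lambda^2}$ for large $S$. This is smaller than the bound to be proved.

\emph{Value of the product.} If the degree is at most $Q$, then $U(\omega)\ge V=\prod_j\mu(d_j)$. With $s=1-1/\lambda$,
\[
\E\big[\mu(d_j)^{-s}\one(d_j<r)\big]\le\frac\kappa\pi\,\frac{2^sr}{1-s}\le\kappa r\lambda.
\]
The event $V<u$ requires some $d_j<r$. Summing over the nonempty set of such $j$ and using Markov's inequality,
\[
\Prob(V<u)\le u^s\big((1+\kappa r\lambda)^P-1\big).
\]
Since $Pr\lambda\le1/\lambda$ and $u^s\le e^Au$, the lemma follows.

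\section{Proof of Lemma~\ref{lem:long}}\label{app:long}

We take the polynomial with the prescribed zeros and damp its fluctuations by a multiplier of small degree. This is the strategy of Beurling and Malliavin \cite{bm}, and the multiplier is a product of Ingham's type \cite{ingham}. We may assume $\omega=0$ and $u\le1/2$.

\emph{The random polynomial.} The NLOS densities $f_j$ satisfy $\sum_jf_j\le\beta S/(2\pi)$. Add to the NLOS frequencies an independent Poisson process with intensity $\beta S/(2\pi)-\sum_jf_j$. Let $q_0(x)=\prod_v(e^{ix}-e^{iv})$, where $v$ runs over all these points. Its degree is at most $\beta S+\varepsilon m$, except with probability $e^{-\Omega(S)}$. For any integrable $g\ge0$, independence and $1+x\le e^x$ give
\begin{equation}\label{eq:pgf}
\E\prod_vg(v)\le\exp\Big(\frac{\beta S}{2\pi}\int_0^{2\pi}(g(v)-1)\,dv\Big).
\end{equation}
For $0<s<1$ and $x\in[-\pi,\pi]$, take
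\[
g(v)=\Big|\frac{e^{ix}-e^{iv}}{1-e^{iv}}\Big|^s=\Big|\cos\frac x2-\sin\frac x2\cot\frac v2\Big|^s.
\]
For uniform $v$, $\cot(v/2)$ is standard Cauchy. The mean of $g$ is thus the Poisson integral of $|\cdot|^s$ in the upper half-plane, evaluated at $e^{i|x|/2}$. That Poisson integral is $\operatorname{Re}(-iz)^s/\cos(\pi s/2)$, so the mean is
\[
\frac{\cos(s(\pi-|x|)/2)}{\cos(\pi s/2)}\le1+\frac{\tau_s|x|}2,\qquad\tau_s=s\tan\frac{\pi s}2.
\]
Fix an integer $K\ge1$, and write $y=\varepsilon m|x|/(35K)$ and $\nu=53\beta/\varepsilon$. Since $S\le3m$, \eqref{eq:pgf} gives
\begin{equation}\label{eq:moment}
\E\,|q_0(x)/q_0(0)|^s\le\exp(\nu Ky\tau_s).
\end{equation}

\emph{The multiplier.} Let $G=\prod_{j\ge1}D_{b_j}^K$ with $b_j=\lceil\varepsilon m/(4Kj^{4/3})\rceil$. Only finitely many factors differ from one. We have $G(0)=1=\|G\|_\infty$, and $\deg G\le\varepsilon m$ because $\sum_jj^{-4/3}\le4$. For $j\le y^{3/4}$, $|D_{b_j}(x)|\le4\pi/35<1/e$. Hence
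\begin{equation}\label{eq:decay}
|G(x)|\le\exp(-Ky^{3/4}/2)\quad\text{for }y\ge1.
\end{equation}
Put $q=q_0G/q_0(0)$. Outside the exceptional event, $\deg q\le\beta S+2\varepsilon m=(1-2\varepsilon+o(1))m\le Q$.

\emph{The maximum.} By Bernstein's inequality $\|q'\|_\infty\le m\|q\|_\infty$, the norm $\|q\|_\infty$ is at most twice the maximum over $8m$ equispaced points. Since $q(0)=1$, we get $U(0)\ge u$ if $|q|\le1/(2u)$ at all of these points. Their spacing in $y$ is of order $1/K$.

There are $O(K)$ points with $y\le1$. By \eqref{eq:moment}, each violates the bound with probability at most $(2u)^se^{\nu K\tau_s}$, for any $s\in(0,1)$.

For $y>1$, let $a_0=\min\{1/2,1/(8\nu)\}$, and apply \eqref{eq:moment} with the exponent $s'=a_0y^{-1/4}$. Using $\tau_{s'}\le2s'^2$ and \eqref{eq:decay},
\[
\Prob(|q(x)|>1)\le e^{-K\sqrt y\,(a_0/2-2\nu a_0^2)}\le e^{-a_0K\sqrt y/4}.
\]
The sum over these points is $O(Ke^{-a_0K/4})$.

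Finally, choose $K=\lceil k_0\log(1/u)\rceil$ with $k_0>0$ fixed. We obtain $\Prob(U(0)<u)\le Cu^\gamma$ for every positive
\[
\gamma<\min\{s-\nu k_0\tau_s,\ a_0k_0/4\}.
\]
The right side is positive for $s=1/2$ and $k_0=1/(2\nu)$. As $\beta\to0$, we have $\nu\to0$ and eventually $a_0=1/2$. Taking $k_0=8$ and letting $s\to1$ so slowly that $\nu\tau_s\to0$ makes the right side tend to one.

\section{Proof of Lemma~\ref{lem:los}}\label{app:los}

The adaptive filter acts on $\mathbf Z$ from the right, so we remove the multipath with an oracle filter on the left. Let $\omega_0=\omega_l(\p)$, let $q$ attain $U=U(\omega_0)$, and set $g(x)=q(x)D_{m'-Q}(x-\omega_0)$. Then $\mathbf g\in\mathbb C^{m'}$, $|g(\omega_0)|=U$, and $\|\mathbf g\|^2\le1/(m'-Q)$ by Parseval's identity.

Let $\mathbf N$ be the Hankel matrix of the noise. Since $g$ vanishes at all NLOS frequencies, every $\mathbf h\in\mathbb C^m$ satisfies
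\[
\mathbf g^{\mathrm T}\mathbf Z\mathbf h=\alpha\,g(\omega_0)h(\omega_0)+\mathbf g^{\mathrm T}\mathbf N\mathbf h.
\]
Put $\xi=\|\mathbf g^{\mathrm T}\mathbf N\|^2/(S\|\mathbf g\|^2)$, with $\xi=0$ if $\mathbf g=\mathbf 0$. As $\mathbf g$ is independent of the noise, $\E\xi\le m/S$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\|\mathbf Z\mathbf h\|^2+S\|\mathbf h\|^2\ge\rho\,\frac{m'-Q}{S}\,\frac{U^2}{1+\xi}\,|h(\omega_0)|^2.
\end{equation}

Let $|\omega-\omega_0|\le S^{-A-3/2}$. If $\Phi(\omega)=S^A$, there is nothing to prove. Otherwise the minimizer in \eqref{eq:capon} has $\|\mathbf h\|^2\le S^{A-1}$, so
\[
|h(\omega_0)-1|\le|\omega-\omega_0|\,m^{3/2}\|\mathbf h\|\le S^{-1/2}.
\]
For a short subarray, $(m'-Q)/S\to1$. By Lemma~\ref{lem:short} and Markov's inequality, $U=1$ and $\xi\le\lambda^{-1/4}$ with probability tending to one. For a long subarray, $m'-Q\ge\varepsilon m$. By Lemma~\ref{lem:long} and Markov's inequality, $U\ge1/\lambda$ and $\xi\le\lambda$ with probability tending to one. In both cases \eqref{eq:lower} gives the claim.

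\section{Proof of Lemma~\ref{lem:ghost}}\label{app:ghost}

\emph{Step 1: removing the gains.} Fix a base station and a frequency $\omega$, and let $d=|\omega-\omega_l(\p)|$. Let $q$ attain $U=U(\omega)$, and let $\phi$ be the polynomial \eqref{eq:elem} for $x_0=\omega_l(\p)$. With $b=\lfloor\varepsilon m/2\rfloor$, set
\[
h(x)=q(x)\phi(x)D_b(x-\omega).
\]
Since $2\pi/r=o(m)$, the degree of $h$ is less than $m$. Also $\|h\|_\infty\le1$, $\|\mathbf h\|^2\le1/b$ and $|h(\omega)|\ge U\mu(d)$. This filter nulls every path, so
\[
W=\|\mathbf Z\mathbf h\|^2+S\|\mathbf h\|^2=\|\mathbf N\mathbf h\|^2+S\|\mathbf h\|^2
\]
does not depend on the gains.

Suppose that $\Phi(\omega')\ge t$ for some $\omega'$ within $1/N(t)$ of $\omega$. Then $W\ge t|h(\omega')|^2$ by \eqref{eq:capon}, and $|h(\omega')|\ge U\mu(d)-m/N(t)$ by Bernstein's inequality. Thus $\sqrt t\,U\mu(d)\le\sqrt W+1$, and the event
\begin{equation}
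\mathcal E_l(\omega,t)=\big\{\sqrt{1+t}\;U\mu(d)\le\sqrt W+2\big\}
\end{equation}
occurs. This event involves only the frequencies and the noise of base station $l$. Such events are therefore independent across base stations, however the gains are chosen.

\emph{Step 2: one base station.} Given the frequencies, $\|\mathbf N\mathbf h\|^2$ is a weighted sum of independent unit exponentials. The weights $\sigma_k$ are the squared singular values of the convolution map $\mathbf n\mapsto\mathbf N\mathbf h$. They satisfy $\sigma_k\le\|h\|_\infty^2\le1$ and $\sum_k\sigma_k=m'\|\mathbf h\|^2\le S/b=O(\sqrt\lambda)$. By convexity, $(1-v\sigma_k)^{-1}\le(1-v)^{-\sigma_k}$ for $0<v<1$. The Chernoff bound with $v=1-1/\lambda$ yields
\begin{equation}\label{eq:W}
\Prob(W\ge x)\le(e\lambda)^{S/b}e^{-vx}=S^{o(1)}e^{-(1-1/\lambda)x}.
\end{equation}
In particular, $\Prob(W\ge\lambda^2)$ is smaller than every power of $1/S$, and hence negligible against $\psi_l(t)$. If $W<\lambda^2$, then $\mathcal E_l(\omega,t)$ implies $U\mu(d)<u_t$, where $u_t=2\lambda/\sqrt{1+t}\ge S^{-A}$. We claim that
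\begin{align}
\Prob(\mathcal E_l(\omega,t))&\le S^{o(1)}\psi_l(t)\quad\text{if }d\ge r,\label{eq:far}\\
\int_{d<r}\Prob(\mathcal E_l(\omega,t))\,d\omega&\le S^{o(1)}\psi_l(t).\label{eq:near}
\end{align}

For a long subarray, \eqref{eq:far} follows from Lemma~\ref{lem:long}. The same lemma bounds the integral in \eqref{eq:near} by $C\int_0^r(2ru_t/x)^\gamma dx=O(ru_t^\gamma)$, which suffices.

For a short subarray and $d\ge r$, there are two cases. If $U<1$, the event requires $U<\min(1,u_t)$. By Lemma~\ref{lem:short}, this has probability at most $S^{o(1)}(P+1)/N(t)\le S^{o(1)}e^{-I_l(t)}$. If $U=1$, the event requires $\sqrt W\ge\sqrt{I_l(t)}-2$. Since $I_l(t)=O(\lambda)$, \eqref{eq:W} again gives $S^{o(1)}e^{-I_l(t)}$. This proves \eqref{eq:far}. Lemma~\ref{lem:short} also bounds the integral in \eqref{eq:near} by
\[
C\int_0^r\min\{1,2ru_t/x\}\,dx\le\frac{S^{o(1)}}{N(t)}\le S^{o(1)}e^{-I_l(t)}.
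\]

\emph{Step 3: geometry.} Let $\mathcal R^+$ be a compact neighborhood of $\mathcal R$ that is still strictly in front of all arrays. On it, each $\omega_l$ is Lipschitz, and polar coordinates give $\int_{\mathcal R^+}f(\omega_l(\p''))\,d\p''\le C\int f(\omega)\,d\omega$ for $f\ge0$. By A1), for $l\ne l'$ the map $(\omega_l,\omega_{l'})$ has a nonsingular Jacobian at $\p$, and no other point of $\mathcal R^+$ has the same image as $\p$. By compactness, there is $C_1$ such that every point $\p''$ of
\[
\mathcal F=\{\p''\in\mathcal R^+:\|\p''-\p\|>C_1r\}
\]
has $|\omega_l(\p'')-\omega_l(\p)|<r$ for at most one $l$.

Let $X$ be the area of the set of $\p''\in\mathcal F$ at which all the events $\mathcal E_l(\omega_l(\p''),t_l)$ occur. Independence, \eqref{eq:far} and \eqref{eq:near} give
\begin{equation}\label{eq:area}
\E X\le S^{o(1)}\prod_l\psi_l(t_l).
\end{equation}
Set $C_0=2C_1$, and suppose that a point $\p'$ as in the lemma exists. Number the base stations so that $t_1\ge t_2\ge\cdots$. In polar coordinates about base station 1, take the rectangle centered at $\p'$ with angular width $c'/N(t_1)$ and radial length $c'/N(t_2)$. For a small constant $c'$ and large $S$, it lies in $\mathcal F$, and on it every $\omega_l$ stays within $1/N(t_l)$ of $\omega_l(\p')$. By Step~1, $X$ is then at least a constant times $e^{-H(\mathbf t)}$. Markov's inequality and \eqref{eq:area} complete the proof.

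\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

Write $I_l=I_l(\rho_l)$ and $N_l=N(\rho_l)$. For each base station we construct an auxiliary observation $Y_l$. From it, $\mathbf z_l$ can be simulated without knowing the source, up to an error $o(1)$ in total variation. We also specify a law $\mathbb Q_l$ that does not depend on the source. We denote by $\Lambda_l(\omega)$ the likelihood ratio of $Y_l$ with respect to $\mathbb Q_l$ when the LOS frequency is $\omega$, and by $\tilde\Lambda_l\le\Lambda_l$ a truncation of it. Expectations below are under $\mathbb Q=\bigotimes_l\mathbb Q_l$.

\emph{Case 1: $I_l=\log(N_l/(P_l+1))$.} Add to the LOS frequency an independent offset, uniform on $[-\delta,\delta]$, with $\delta=1/(\lambda N_l)$. Given all other variables, this moves the mean of $\mathbf z_l$ by at most $\sqrt{\rho_l}S\delta\le1/\lambda$ in norm. The law of $\mathbf z_l$ thus changes by $O(1/\lambda)$ in total variation.

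Let $Y_l$ list the perturbed LOS frequency and the NLOS frequencies in random order. The gains are independent and identically distributed, so the perturbed snapshot can be simulated from $Y_l$. Under $\mathbb Q_l$, let the $P_l+1$ entries be independent and uniform. Then
\[
\tilde\Lambda_l(\omega)=\Lambda_l(\omega)=\frac{\pi}{\delta(P_l+1)}\sum_j\one(|Y_{l,j}-\omega|\le\delta).
\]
Separating equal from distinct indices gives
\[
\E\Lambda_l(\omega)\Lambda_l(\omega')\le1+\pi\lambda e^{I_l}\one(|\omega-\omega'|\le2\delta).
\]

\emph{Case 2: $I_l=\rho_l$.} Here $\rho_l\le\log N_l$, so $\rho_l\le2\lambda$ and $N_l=S^{1+o(1)}$. Let $Y_l=\sqrt{\rho_l/S}\,\mathbf a(\omega)+\mathbf n_l$. The snapshot is simulated by applying a uniform phase and adding independent multipath. Let $\mathbb Q_l$ be the law of the noise alone, and put
\[
\tilde\Lambda_l=\Lambda_l\,\one(\log\Lambda_l\le\rho_l+\lambda^{3/4}).
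\]
When $\omega$ is the true frequency, $\log\Lambda_l(\omega)$ has mean $\rho_l$ and variance $2\rho_l$. Chebyshev's inequality gives $\E\tilde\Lambda_l(\omega)=1-o(1)$. The truncation ensures $\E\tilde\Lambda_l(\omega)\tilde\Lambda_l(\omega')\le S^{o(1)}e^{I_l}$ for all $\omega,\omega'$. For $|\omega-\omega'|\ge r$, the Gaussian integral gives
\[
\E\Lambda_l(\omega)\Lambda_l(\omega')\le\exp\big(2\rho_l|D_S(\omega-\omega')|\big)=1+o(1).
\]

In both cases, uniformly in the frequencies, $\E\tilde\Lambda_l(\omega)=1-o(1)$ and
\begin{multline}\label{eq:second}
\E\tilde\Lambda_l(\omega)\tilde\Lambda_l(\omega')\\
\le1+o(1)+S^{o(1)}e^{I_l}\one\big(|\omega-\omega'|\le S^{o(1)}/N_l\big).
\end{multline}

\emph{Second moment.} Let $\mathcal D$ be an admissible disc. Let $\Gamma$ be the average of $\prod_l\Lambda_l(\omega_l(\p))$ over $\p\in\mathcal D$. It is the likelihood ratio of $(Y_1,\ldots,Y_L)$ with respect to $\mathbb Q$. Define $\tilde\Gamma\le\Gamma$ in the same way from the $\tilde\Lambda_l$, so that $\E\tilde\Gamma=1-o(1)$.

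To bound $\E\tilde\Gamma^2$, take two independent uniform points of $\mathcal D$ and multiply the bounds \eqref{eq:second}. Expand the product according to the set $J$ of base stations whose indicator term is chosen. The empty set contributes $1+o(1)$. Since $\mathcal D$ meets no baseline, each map $(\omega_l,\omega_{l'})$ with $l\neq l'$ is injective on it, with Jacobian determinant bounded away from zero. The frequency pairs of a uniform point therefore have bounded densities.

A singleton $J=\{l\}$ thus contributes at most $S^{o(1)}e^{I_l}/N_l\le S^{-\eta+o(1)}$, by \eqref{eq:blind}. For $|J|\ge2$, keep only the indicators of the two largest $N_l$ in $J$. The contribution is at most $S^{o(1)}e^{T(\boldsymbol\rho_J)}$, where $\boldsymbol\rho_J$ is $\boldsymbol\rho$ with the entries outside $J$ set to zero. By monotonicity, $T(\boldsymbol\rho_J)\le T(\boldsymbol\rho)\le-\eta\lambda$. Hence $\E\tilde\Gamma^2\le1+o(1)$, and
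\[
\E|\Gamma-1|\le\E(\Gamma-\tilde\Gamma)+\big(\E(\tilde\Gamma-1)^2\big)^{1/2}\to0.
\]
For either disc, the law of the auxiliary observations is thus within $o(1)$ of the same law $\mathbb Q$. Simulation cannot increase total variation, which proves the joint claim. The claim for one base station is the same calculation with a single factor, and it uses only \eqref{eq:blind}.

\section{Proof of Theorem~\ref{thm:crb}}\label{app:crb}

We show that the multipath is negligible in the search window, and then follow the classical periodogram argument \cite{walker}. Let $\omega_0=\omega_l(\p)$ and $x=S(\omega-\omega_0)$. By Theorem~\ref{thm:main}(a), with probability tending to one the window in \eqref{eq:refine} contains $\{|x|\le1\}$ and lies in $\{|x|\le2\lambda^4\}$.

With probability $1-O(P\lambda r)=1-O(1/\lambda)$, no NLOS frequency is within $3\lambda r$ of $\omega_0$. Every NLOS frequency is then at distance at least $r$ from the window. At such distances, both $|w|$ and $|w'|/S$ are at most $(\pi/\lambda)^{K-1}$, which is smaller than every power of $1/S$. As the gains are at most $S^A$, the NLOS terms and their derivatives are negligible.

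Set $v_k=(k-(S-1)/2)/S$. Up to a factor of modulus one, $\sqrt S$ times the sum in \eqref{eq:refine} equals $\sqrt\rho\,F(x)+\zeta(x)+o(1)$, where
\[
F(x)=\sum_kw_ke^{-ixv_k},\quad\zeta(x)=\sqrt S\sum_kw_k\tilde n_ke^{-ixv_k}.
\]
The $\tilde n_k$ are the noise samples after deterministic phase rotations. The weights are nonnegative and symmetric, sum to one, and are at most $(1+o(1))/S$. Consequently $\sum_k|w_k-1/S|\to0$, and both $\sum_kw_kv_k^2$ and $S\sum_kw_k^2v_k^2$ tend to $1/12$. In particular, $F$ is real and is uniformly close to $\sin(x/2)/(x/2)$ on $|x|\le2\lambda^4$.

The process $\zeta$ is stationary Gaussian, and it and its derivatives have bounded variances. Its maximum modulus on $|x|\le2\lambda^4$ is $O_{\Prob}(\sqrt{\log\lambda})=o_{\Prob}(\sqrt\rho)$. Hence the maximizer $\tilde x$ tends to zero in probability, and it is interior with probability tending to one.

At $\tilde x$ we have $F=1+o_{\Prob}(1)$, $F'=-\tilde x(1/12+o_{\Prob}(1))$, $\zeta=O_{\Prob}(1)$ and $\zeta'=\zeta'(0)+o_{\Prob}(1)$. Setting the derivative of the squared modulus to zero gives
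\[
\sqrt\rho\,\tilde x=12\operatorname{Re}\zeta'(0)+o_{\Prob}(1).
\]
The variable $\operatorname{Re}\zeta'(0)$ is centered Gaussian with variance tending to $1/24$. It depends only on the noise of this base station. The limits are therefore independent Gaussians with variance $144/24=6$, as claimed.

\end{document}
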